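# Minimax Learning of Heterogeneous Survival Treatment Effects without a Censoring Model: A Phase Transition at 50% Retention

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust learners of heterogeneous survival treatment effects (HSTEs) promise that a correct model for the continuation regressions can replace a model for history-dependent censoring. We determine how much accuracy this promise can deliver. Suppose that the continuation regressions belong to a known class of $N$ candidates, and that the censoring mechanism is arbitrary but retains every trajectory with probability at least $c$. We find the minimax rate, up to constants, for every sample size $n$, class size $N$, survival horizon $\tau$ and level of misspecification. For long horizons and $\delta=(\log N)/n\le1$, the rate is $\sqrt\delta$ if $c>1/2$, $\sqrt{\delta\log(e/\delta)}$ if $c=1/2$, and $\delta^{c}$ if $c<1/2$. Below one half, the positivity constant thus becomes the exponent of the rate, even with two candidates. A new learner attains these rates by weighting one-step residuals with the running maximum of the disagreement between candidates. A crude censoring model restores the parametric rate whenever its cumulative log-error is below $\log2$, and this constant is sharp.

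## 1 Introduction

Garriga et al. (2026) study treatment sequences that are imposed for $L$ decisions and followed by usual care, with survival assessed at a horizon $\tau\ge L$. Dropout may depend on the whole evolving history. Their doubly robust (DR) learner is consistent under either of two conditions: the treatment and censoring mechanisms are correct, or the *continuation regressions* are correct. The latter are the counterfactual survival probabilities given the current history.

The second condition is attractive, because the reasons for dropout are often poorly understood. But continuation regressions are fitted backward in time, on risk sets that censoring changes at every step. The existing rate theorem holds $\tau$ fixed and takes the errors of these regressions as given, while the accompanying ICU study reports that the errors accumulate over long horizons. In this paper, ***we ask how accurately HSTEs can be learned, at any horizon, when only the continuation regressions are modeled***.

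The answer depends on the smallest probability $c$ with which a trajectory remains under follow-up. Let $N$ be the number of candidate continuation sequences, let $\eta$ be the approximation error of the best one, and put

$$\delta:=\min\Big\{1,\ \frac{\log N}{n}+\eta^2\Big\}.$$

Table 1 gives the minimax root-mean-squared error, up to constants that do not depend on $n,N,\eta$ or $\tau$.

**Table 1: Minimax rates.**

| Retention | Any horizon $\tau$ | $\tau\ge\log^2(1/\delta)$ |
|---|---|---|
| $c>1/2$ | $\sqrt\delta$ | $\sqrt\delta$ |
| $c=1/2$ | $\sqrt{\delta\min\{\sqrt\tau,\log(e/\delta)\}}$ | $\sqrt{\delta\log(e/\delta)}$ |
| $c<1/2$ | $\sqrt\delta\,\{4c(1-c)\}^{-\tau/2}$ if $\delta\le(\frac{c}{1-c})^{\tau}$, and $(1-c+c\,\delta^{-1/\tau})^{-\tau}$ otherwise | $\delta^{c}$ |

For example, take $c=0.2$ and a correctly specified class. The sample size needed for accuracy $\varepsilon$ grows like $1.5625^{\tau}\varepsilon^{-2}\log N$ at short horizons and levels off at order $\varepsilon^{-5}\log N$. Yet no inverse censoring weight exceeds five. For $c=0.6$, order $\varepsilon^{-2}\log N$ suffices at every horizon.

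We make three **contributions**. **(1)** We construct a learner that attains Table 1 with no treatment or censoring model, and with no Markov or completeness assumption. **(2)** We prove a matching lower bound for all learners, DR learners included. **(3)** We show how accurate a working censoring model must be to remove the loss.

## 2 Related Work

**Sequential regression and double robustness.** Iterated regression and its DR versions are developed by Bang and Robins (2005), Luedtke et al. (2017), Frauen et al. (2025) and Garriga et al. (2026). These analyses fix the number of stages. Their rate results bound the final error in terms of nuisance errors, and do not determine what an outcome model alone can achieve over a long horizon.

**Policy evaluation under realizability.** In offline reinforcement learning, a correct class of value functions together with coverage of state marginals or features does not give polynomial sample complexity (Wang et al., 2021; Foster et al., 2022). Closest to us, Jia et al. (2024) extend this to trajectory data and describe the difficulty through coverage in an aggregated model. These coverage conditions allow exponentially large trajectory weights. We instead bound the cumulative weights, as is customary in causal inference, and leave the mechanism that generates them unknown.

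On the positive side, Xie and Jiang (2021) introduced pairwise tournaments between value functions, with an $n^{-1/4}$ rate under a condition on the transition densities. Liu et al. (2025) obtain an $n^{-1/2}$ rate that is divided by the smallest singular values of pairwise moment matrices. Tkachuk et al. (2025) assume a known behavior policy and linear value functions for all policies. All of these bounds grow with the horizon.

**Techniques.** Our selection rule has the min–max form of these tournaments and of $\rho$-estimators (Baraud et al., 2017). Weighting increments by a function of the running maximum comes from pathwise proofs of Doob's inequalities (Acciaio et al., 2013). The exponent $1/c$ parallels the sharp reverse Hölder exponent of $A_1$ weights (Bojarski et al., 1992). Our lower bound hides a risk factor inside a continuous covariate, a device of Robins and Ritov (1997) whose analogue for large state spaces is used by Foster et al. (2022) and Jia et al. (2024).

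**Research Gap.** We know of no earlier horizon-free guarantee from an outcome model and cumulative positivity alone, and of no earlier result in which the positivity constant sets the exponent of the rate in this model.

## 3 Problem Setting

**Notation.** We write $\Delta u_k:=u_k-u_{k-1}$, and $\mathbb P_n$ for the average over $n$ i.i.d. patients. Unless stated otherwise, the constants $C,\kappa>0$ and those hidden in $\lesssim$ depend only on the quantities $c,c_\pi,L$ below.

**Setup.** We use the observation scheme of Garriga et al. (2026), with the landmark at time $0$ and all patients at risk there. At stage $k=0,\dots,\tau-1$, a patient who is alive and still followed goes through four steps:

1. The history $\bar H_k$ is recorded.
2. The patient stays under follow-up with probability $G_k(\bar H_k)$, where $G_0\equiv1$.
3. If followed, the patient receives $A_k\sim\pi_k(\cdot\mid\bar H_k)$.
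4. The patient has the event, or moves to a history $\bar H_{k+1}$ that extends $(\bar H_k,A_k)$.

After the event, the history equals an absorbing state $\dagger$. Patients in this state count as followed and adherent with probability one.

**Target.** For a sequence $\bar d=(d_0,\dots,d_{L-1})$, let $\mathbb P^{\bar d}$ be the law obtained by setting $A_k=d_k$ for $k<L$, keeping $\pi_k$ for $k\ge L$, and removing censoring. The continuation regressions are

$$m^{\bar d}_k(\bar H_k):=\mathbb P^{\bar d}(\bar H_\tau\ne\dagger\mid\bar H_k).$$

They form a martingale under $\mathbb P^{\bar d}$. Our target is $\theta:=m_0^{\bar a}-m_0^{\bar b}$. Under consistency, sequential exchangeability, sequentially independent censoring and positivity, $\theta$ is the HSTE of $\bar a$ versus $\bar b$ (Garriga et al., 2026, Proposition 1). The risk of a learner is

$$\mathcal R(\widehat\theta):=\Big\{\mathbb E\int(\widehat\theta-\theta)^2\,d\mathbb P_{\bar H_0}\Big\}^{1/2}.$$

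**Model.** A *candidate* is a sequence $f=(f_0,\dots,f_\tau)$ of $[0,1]$-valued functions of the history, with $f_k(\dagger)=0$ and $f_\tau=1$ off $\dagger$. We abbreviate $f_k(\bar H_k)$ to $f_k$. For each $\bar d\in\{\bar a,\bar b\}$ we are given a class $\mathcal F^{\bar d}$ of at most $N$ candidates, where $N\ge2$. They may come from arbitrary learners trained on a separate sample.

Fix $c,c_\pi\in(0,1)$ and $\eta\ge0$. The model $\mathcal P$ contains all laws that satisfy the following for both regimes.

- **(B1) Treatment overlap:** $\prod_{k=0}^{L-1}\pi_k(d_k\mid\bar H_k)\ge c_\pi$, $\mathbb P^{\bar d}$-almost surely.
- **(B2) Retention:** $\prod_{k=1}^{\tau-1}G_k(\bar H_k)\ge c$, $\mathbb P^{\bar d}$-almost surely.
- **(B3) Approximation:** $\min_{f\in\mathcal F^{\bar d}}\mathbb E^{\bar d}\max_k|f_k-m_k^{\bar d}|^2\le\eta^2$.

The case $\eta=0$ is correct specification. Nothing else is assumed about $\pi$, $G$ or the covariates.

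**The challenge of our setting.** Fix a regime $\bar d$. Let $I_k$ indicate that the patient is followed through stage $k$ and has received all treatments prescribed up to that stage. If $I_k=1$, then $\bar H_0,\dots,\bar H_{k+1}$ are observed. Multiplying the stagewise kernels gives, for every bounded function $F$ of these histories,

$$\mathbb E[I_kF]=\mathbb E^{\bar d}[\rho_kF],\qquad \rho_k:=\prod_{j=0}^{\min\{k,L-1\}}\pi_j(d_j\mid\bar H_j)\prod_{j=1}^kG_j(\bar H_j).\tag{1}$$

Without the factors $\rho_k$, the residuals $f_k-f_{k+1}$ would telescope to the error of the landmark prediction. With them, each stage is seen under a different unknown distortion.

## 4 Running-Maximum Learning of HSTEs

### 4.1 Limitations of backward fitting

Backward least squares can amplify errors exponentially for *every* $c<1$, even with a correct one-parameter model at each stage.

To see this, let a baseline covariate be uniform on $\{1,\dots,J\}$, let $e_j$ be the indicator of group $j$, and take $\tau=J\ell+1$. Treatment is randomized and has no effect. Events occur only in the last interval, with probability $1/2$. Group $j$ faces censoring only at stage $j\ell$, with retention $c$. At stage $k=j\ell+i$, where $1\le j<J$ and $0\le i<\ell$, use the model

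$$\tfrac12+\beta_k\Big\{c^{-1/2}\cos\Big(\frac{i\pi}{2\ell}\Big)e_j+\sin\Big(\frac{i\pi}{2\ell}\Big)e_{j+1}\Big\}.$$

Use the feature $e_J$ at the last stage and $e_1$ before stage $\ell$. On the risk sets of stages $j\ell,\dots,(j+1)\ell-1$, the functions $c^{-1/2}e_j$ and $e_{j+1}$ are orthogonal with equal norms. The $\ell$ population regressions therefore map an error $\beta e_{j+1}$ to $\beta c^{-1/2}\cos^\ell\{\pi/(2\ell)\}\,e_j$. This factor exceeds one for large $\ell$, and it is applied $J-1$ times.

### 4.2 The rate function

Put $p:=1/c$ and $\zeta(g):=g^2/\{1+p(g-1)\}$ for $g\ge1$. Define $\omega(0):=0$ and, for $x\in(0,1]$,

$$\omega(x):=\begin{cases}x^2,&c>1/2,\\ x^2/\min\{\sqrt\tau,\log(e/x)\},&c=1/2,\\ x^2\min_{1\le g\le x^{-1/\tau}}\zeta(g)^\tau,&c<1/2.\end{cases}$$

The ratio $\omega(x)/x^2$ is positive, continuous and nondecreasing, and equals one at $x=1$. Hence $\omega$ has an inverse $r_{c,\tau}$ on $[0,1]$, and $r_{c,\tau}(\delta)\ge\sqrt\delta$. App. A shows that $r_{c,\tau}(\delta)$ has the order given in Table 1.

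### 4.3 The learner

Fix a regime $\bar d$ and two candidates $f,f'$. Define their oriented disagreement and its running maximum by

$$\sigma:=\operatorname{sign}(f_0-f_0'),\qquad D_k:=\sigma(f_k-f_k'),\qquad M_k:=\max_{j\le k}D_j.$$

Let $R_k$ count the indices $1\le j\le k$ with $M_j>M_{j-1}$. If $\sigma=0$, all weights below are zero. Otherwise, define $\phi_k$ for $k\le\tau-1$ as follows.

• **If $c>1/2$,** set $\phi_k:=M_k$.

• **If $c=1/2$,** set $\phi_k:=\mu_kM_k$. Here $\mu_k:=\tau^{-1/2}(1+R_k/\tau)$ if $\sqrt\tau\le\log(e/M_0)$, and $\mu_k:=1/\log(e/M_k)$ otherwise.

• **If $c<1/2$,** set $\phi_k:=\Gamma_k\psi_k$, where

$$\psi_0:=\frac{\omega(M_0)}{M_0},\qquad \psi_k:=\psi_{k-1}\Big\{1+(p-1)\frac{\Delta M_k}{M_k}\Big\},\qquad \Gamma_k:=1+\sum_{j=1}^k\frac{\Delta\psi_j}{M_j}.$$

With $K:=2/(cc_\pi)$, put

$$v_k:=K^{R_{\min\{k,L-1\}}}\phi_k,\qquad w_k:=v_k\,\mathbb 1\{D_0,\dots,D_k>0\}.$$

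The comparison score is the observable quantity

$$\Psi_{f,f'}:=\sigma\sum_{k=0}^{\tau-1}I_kw_k\big\{(f_k-f_{k+1})+(f'_k-f'_{k+1})\big\}.\tag{2}$$

It satisfies $\Psi_{f',f}=-\Psi_{f,f'}$, and a positive value is evidence against $f$. The **running-maximum (RM) learner** is

$$\widehat f^{\bar d}\in\arg\min_{f\in\mathcal F^{\bar d}}\ \max_{f'\in\mathcal F^{\bar d}}\mathbb P_n\Psi_{f,f'},\qquad \widehat\theta_{\rm RM}:=\widehat f_0^{\bar a}-\widehat f_0^{\bar b}.$$

It takes $O(nN^2\tau)$ operations.

## 5 Theoretical Properties

The analysis rests on a deterministic inequality. Whatever the unknown distortion is, the weighted increments of the disagreement dominate both the landmark discrepancy and the squared size of the weights. The latter controls the variance of the score.

**Lemma 1 (Running-maximum inequality).** *Build $\omega$ and $w_k$ as in Sec. 4 from any $p>1$ and $K\ge1$. Let $D_0,\dots,D_\tau\le1$ be real numbers with $D_0>0$ and $D_\tau=0$. Suppose that*

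$$1\ge\rho_0\ge\dots\ge\rho_{\tau-1}\ge1/K,\qquad \rho_{L-1}\le p\,\rho_{\tau-1}.$$

*Then $w^*:=\max_kw_k$ satisfies $w^*\le C$ and*

$$\sum_{k=0}^{\tau-1}\rho_kw_k(D_k-D_{k+1})\ge\kappa\big\{\omega(D_0)+(w^*)^2\big\},$$

*where $C,\kappa>0$ depend only on $p,K,L$.*

*Proof in App. B.*

**Theorem 1 (Upper bound).** *For all $n\ge1$, $N\ge2$, $\eta\ge0$, $\tau\ge L$ and all candidate classes,*

$$\sup_{\mathbb P\in\mathcal P}\mathcal R(\widehat\theta_{\rm RM})\lesssim r_{c,\tau}(\delta).$$

*Proof in App. C.*

**Theorem 2 (Matching lower bound).** *Suppose that $a_0\ne b_0$ and $c_\pi\le1/2$. For all $n\ge1$, $N\ge2$, $\eta\ge0$ and $\tau\ge L$, there are covariate spaces and classes of at most $N$ candidates such that*

$$\inf_{\widehat\theta}\ \sup_{\mathbb P\in\mathcal P}\mathcal R(\widehat\theta)\ge\kappa_c\,r_{c,\tau}(\delta),$$

*where $\kappa_c>0$ depends only on $c$.*

*Proof in App. D.*

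For $c>1/2$, Theorem 1 is the oracle inequality $\mathcal R\lesssim\eta+\sqrt{(\log N)/n}$, with no accumulation over stages. For $c<1/2$ and long horizons, both terms are raised to the power $2c$, and Theorem 2 shows that no learner avoids this.

We next add working continuation probabilities $\widetilde G_k\in(0,1]$, with $\widetilde G_k(\dagger)=1$. They are fixed functions, for example fitted on a separate sample. The *weighted RM learner* uses $\phi_k=M_k$ and replaces $I_k$ in (2) by $I_k/\prod_{j=L}^k\widetilde G_j(\bar H_j)$.

**Theorem 3 (A crude censoring model suffices).** *Let $\mathbb P\in\mathcal P$, with any $c\in(0,1)$. Suppose that, almost surely under both regime laws,*

$$\sum_{k=L}^{\tau-1}\big|\log G_k(\bar H_k)-\log\widetilde G_k(\bar H_k)\big|\le\Lambda.$$

*If $\Lambda<\log2$, the weighted RM learner has risk at most $C\sqrt\delta$, where $C$ depends only on $\Lambda,c,c_\pi,L$. For $\Lambda=\log2$, no learner has this guarantee in general.*

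*Proof in App. E.*

*Remark 1 (The two halves of double robustness differ).* A correct censoring model gives the parametric rate at every horizon, by Theorem 3. When $c\le1/2$, a correct continuation model alone does not. Theorem 2 applies to every DR learner, whatever working models it uses.

*Remark 2 (Parametric models).* Suppose that the true sequence lies in a family indexed by $[-1,1]^J$ and Lipschitz in its parameter, uniformly over stages and histories. A grid of mesh $1/n$ gives Theorem 1 with $\delta\lesssim J\log(en)/n$. The hard class in App. D.3 lies in a $J$-parameter linear model with bounded features. For fixed $J$ and long horizons, the worst-case exponent of $n$ over such models is therefore exactly $\min\{c,1/2\}$.

*Remark 3 (Sustained treatment).* For a fixed window, treatment overlap affects only the constant. For a long window, one can count each departure from the regime after stage $0$ as censoring and apply Theorem 1 with $L=1$. Then $c$ bounds the joint probability of adherence and follow-up, and no constant depends on the length of treatment.

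**Conclusion.** We have determined the minimax cost of leaving history-dependent censoring unmodeled. It is a constant factor above 50% retention and a change of exponent below it. The results are worst-case statements about integrated risk, and we report no experiments. The learner needs lower bounds on retention and treatment overlap, and our constants are not uniform as $c\to1/2$. Adaptation to unknown $c$ and efficient computation over large classes remain open.

---

# Supplementary Materials

## A Evaluation of the rate function

The case $c>1/2$ is immediate. For $c=1/2$ we have $x^3\le\omega(x)\le x^2$. Hence $\log\{e/r_{c,\tau}(\delta)\}\asymp\log(e/\delta)$, which gives the second row of Table 1.

Let $c<1/2$. Differentiation shows that $\zeta$ decreases on $[1,g_*]$ and increases afterward, where

$$g_*=2(1-c),\qquad\zeta(1)=1,\qquad\zeta(g_*)=4c(1-c).$$

Therefore

$$\omega(x)=\begin{cases}x^2\{4c(1-c)\}^\tau,&x\le g_*^{-\tau},\\ \{1+p(x^{-1/\tau}-1)\}^{-\tau},&x\ge g_*^{-\tau}.\end{cases}$$

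Since $\omega(g_*^{-\tau})=\{c/(1-c)\}^\tau$, inversion gives the formulas in Table 1.

The second expression bounds $\omega(x)$ from above for every $x$. Bernoulli's inequality gives $\zeta(g)\ge g^{2-p}$, and so $\omega(x)\ge x^p$. Together with Hoeffding's lemma, $1-c+ce^u\le e^{cu+u^2/8}$, these bounds yield

$$\delta^c\exp\Big\{-\frac{\log^2(1/\delta)}{8\tau}\Big\}\le(1-c+c\,\delta^{-1/\tau})^{-\tau}\le r_{c,\tau}(\delta)\le\delta^c.$$

This proves the last column.

## B Proof of Lemma 1

### B.1 Properties of the weights

In all three cases, $\phi_k$ is nondecreasing and changes only when $M_k>M_{k-1}$. Also, $\phi_0M_0=\omega(M_0)$ and $\phi_0^2\le\omega(M_0)$.

**Lemma 2.** *Let $z_k:=M_k\Delta\phi_k-(p-1)\phi_{k-1}\Delta M_k$. There are $C$ and $\kappa_0\in(0,1/2]$, depending only on $p$, such that $\phi_k\le C$ for $0\le k\le\tau-1$ and*

$$z_k\ge\kappa_0(\phi_k^2-\phi_{k-1}^2),\qquad1\le k\le\tau-1.$$

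*Proof.* **Case $p<2$.** Here $\phi_k=M_k\le1$, and

$$z_k=\Delta M_k\{M_k-(p-1)M_{k-1}\}\ge(2-p)M_k\Delta M_k\ge(1-p/2)(M_k^2-M_{k-1}^2).$$

**Case $p=2$.** We have $\phi_k\le\mu_k\le2$, and we may assume $\Delta M_k>0$. Direct calculation gives

$$z_k=M_k^2\Delta\mu_k+\mu_{k-1}(\Delta M_k)^2,$$

$$\phi_k^2-\phi_{k-1}^2\le2\phi_k\Delta\phi_k=2\mu_kM_k^2\Delta\mu_k+2\mu_k\mu_{k-1}M_k\Delta M_k.$$

The first term on the right is at most $4z_k$. It remains to show that $\mu_k\mu_{k-1}M_k\Delta M_k\le2z_k$.

For the first choice of $\mu$, we have $\Delta\mu_k=\tau^{-3/2}$ and $\tau^{-1/2}\le\mu_{k-1}\le\mu_k\le2\tau^{-1/2}$. The arithmetic–geometric mean inequality gives $z_k\ge2\tau^{-1}M_k\Delta M_k$, which suffices. For the second choice,

$$\Delta\mu_k=\mu_k\mu_{k-1}\log(M_k/M_{k-1})\ge\mu_k\mu_{k-1}\Delta M_k/M_k,$$

which also suffices.

**Case $p>2$.** Put $g_k:=M_k/M_{k-1}$, $y_k:=\psi_k/M_k$ and $h(g):=(g-1)/g^2$. The definitions give

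$$y_0=\frac{\omega(M_0)}{M_0^2},\qquad y_k=\frac{y_{k-1}}{\zeta(g_k)},\qquad\Delta\Gamma_k=(p-1)y_{k-1}h(g_k).$$

We first bound $y_k$ and $\Gamma_k$. Let $\tilde g_k:=\min\{g_k,g_*\}$ and $\Pi_k:=\prod_{j=k+1}^{\tau-1}\zeta(\tilde g_j)\le1$. The $\tau$ numbers

$$g_1,\dots,g_k,\ \tilde g_{k+1},\dots,\tilde g_{\tau-1},\ 1$$

have geometric mean in $[1,M_0^{-1/\tau}]$. The function $u\mapsto\log\zeta(e^u)=2u-\log(pe^u-p+1)$ is convex on $[0,\infty)$. By Jensen's inequality and the definition of $\omega$, the product of $\zeta$ over these $\tau$ numbers is at least $y_0$. Thus $y_k\le\Pi_k\le1$.

Next,

$$\Delta\Pi_k=\Pi_{k-1}\{1/\zeta(\tilde g_k)-1\}=\Pi_{k-1}(p-1-\tilde g_k)h(\tilde g_k).$$

Here $p-1-\tilde g_k\ge p-1-g_*=(p-1)(1-2/p)>0$. Since $h\le1/4$, we also have $h(\tilde g_k)\ge4h(g_*)h(g_k)$. It follows that $\Delta\Gamma_k\le C\Delta\Pi_k$. Summing gives $\Gamma_k\le1+C$, and hence $\phi_k=\Gamma_ky_kM_k\le1+C$.

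Finally, $\Delta\phi_k=\psi_k\Delta\Gamma_k+\Gamma_{k-1}\Delta\psi_k$ and $M_k\Delta\psi_k=(p-1)\psi_{k-1}\Delta M_k$. Therefore

$$z_k=M_k\psi_k\Delta\Gamma_k=\psi_k\Delta\psi_k,\qquad \phi_k^2-\phi_{k-1}^2\le2\phi_k\Delta\phi_k=2\Gamma_k(y_k+\Gamma_{k-1})\,z_k.$$

The factor in front of $z_k$ is bounded in terms of $p$. ∎

### B.2 Summation by parts

Let $\nu:=\min\{k:D_{k+1}\le0\}\le\tau-1$. Then $w_k=v_k\mathbb 1\{k\le\nu\}$ and $w^*=v_\nu\le K^{L-1}\phi_\nu\le C$.

Put $u_k:=\rho_kv_k$ and $u_{-1}:=0$. Since $\rho$ is nonincreasing, $\Delta u_k>0$ is possible only when $D_k=M_k$. Hence $D_k\Delta u_k\ge M_k\Delta u_k$ for every $k$. Summing by parts twice gives

$$\begin{aligned}\sum_{k=0}^\nu u_k(D_k-D_{k+1})&=\sum_{k=0}^\nu D_k\Delta u_k-u_\nu D_{\nu+1}\\ &\ge\sum_{k=0}^\nu M_k\Delta u_k=u_\nu M_\nu-\sum_{k=1}^\nu u_{k-1}\Delta M_k\\ &=\rho_\nu\Big[v_0M_0+\sum_{k=1}^\nu\Big\{M_k\Delta v_k-\Big(\frac{\rho_{k-1}}{\rho_\nu}-1\Big)v_{k-1}\Delta M_k\Big\}\Big].\end{aligned}$$

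Each term in braces is at least $z_k$:

- If $\Delta M_k=0$, both are zero.
- If $k\ge L$, then $\rho_{k-1}/\rho_\nu\le p$, so the term is at least $K^{R_{L-1}}z_k\ge z_k$.
- If $k<L$ and $\Delta M_k>0$, then $\rho_{k-1}/\rho_\nu\le K$, so the term is at least
$$K^{R_{k-1}}\{M_k(K\phi_k-\phi_{k-1})-(K-1)\phi_{k-1}\Delta M_k\}\ge M_k\Delta\phi_k\ge z_k.$$

By Lemma 2, the whole expression is at least

$$K^{-1}\{\omega(D_0)+\kappa_0(\phi_\nu^2-\phi_0^2)\}\ge K^{-1}\{\omega(D_0)/2+\kappa_0\phi_\nu^2\}.$$

Since $\phi_\nu\ge K^{1-L}w^*$, Lemma 1 follows. ∎

## C Proof of Theorem 1

The claim is trivial if $\delta=1$, so assume $\delta<1$. Fix a regime, write $m=m^{\bar d}$, and let $f^\circ$ attain the minimum in (B3). For a candidate $f$, form the weights of the pair $(f,f^\circ)$ and put

$$\Omega_f:=\int\omega(|f_0-f_0^\circ|)\,d\mathbb P_{\bar H_0},\qquad V_f:=\mathbb E^{\bar d}(w^*)^2.$$

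We use one elementary bound. If $u_{-1}=u_\tau=0$, summation by parts gives

$$\Big|\sum_{k=0}^{\tau-1}u_k(e_k-e_{k+1})\Big|=\Big|\sum_{k=0}^{\tau}e_k\Delta u_k\Big|\le2\max_k|e_k|\sum_k(\Delta u_k)_+.\tag{3}$$

**Mean of the score.** Write $f+f^\circ=\sigma D+2e+2m$ on $\{\sigma\ne0\}$, where $e:=f^\circ-m$. Apply (1) to (2). The terms in $m$ have mean zero, because $m$ is a $\mathbb P^{\bar d}$-martingale and $\sigma\rho_kw_k$ is a function of $\bar H_0,\dots,\bar H_k$. Thus

$$\mathbb E\Psi_{f,f^\circ}=\mathbb E^{\bar d}\sum_k\rho_kw_k(D_k-D_{k+1})+2\,\mathbb E^{\bar d}\Big[\sigma\sum_k\rho_kw_k(e_k-e_{k+1})\Big].$$

By (B1) and (B2), Lemma 1 applies on almost every path with $\sigma\neq0$. The first term is therefore at least $\kappa(\Omega_f+V_f)$. The total increase of $\rho_kw_k$ is at most $w^*$. By (3) and the Cauchy–Schwarz inequality, the second term is at most $4\eta\sqrt{V_f}$ in absolute value. Hence

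$$\mathbb E\Psi_{f,f^\circ}\ge\kappa\Omega_f+\frac\kappa2V_f-C\eta^2.\tag{4}$$

**Variance of the score.** The sequence $I_kw_k$ is nondecreasing until it drops to zero, where it stays. So (3) gives $|\Psi_{f,f^\circ}|\le4\max_kI_kw_k\le C$. With $v_{-1}:=0$, identity (1) gives

$$\mathbb E\max_k(I_kw_k)^2=\mathbb E\sum_kI_k\mathbb 1\{D_0,\dots,D_k>0\}(v_k^2-v_{k-1}^2)\le V_f.$$

Thus $\mathbb E\Psi_{f,f^\circ}^2\le16V_f$.

**The tournament.** Let $u>0$ and $x:=\log N+u$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-u}$, every candidate $f$ satisfies

$$\mathbb P_n\Psi_{f,f^\circ}\ge\mathbb E\Psi_{f,f^\circ}-\sqrt{32V_fx/n}-Cx/n\ge\kappa\Omega_f-C'(\eta^2+x/n).$$

The last step uses (4). On this event, antisymmetry and the definition of $\widehat f$ give

$$\mathbb P_n\Psi_{\widehat f,f^\circ}\le\max_{f}\mathbb P_n\Psi_{\widehat f,f}\le\max_f\mathbb P_n\Psi_{f^\circ,f}\le C'(\eta^2+x/n).$$

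Therefore $\kappa\Omega_{\widehat f}\le2C'(\eta^2+x/n)$. Integrating this tail bound yields $\mathbb E\Omega_{\widehat f}\lesssim\delta$.

**From $\omega$ to squared error.** Let $r:=r_{c,\tau}(\delta)$. Since $\omega(y)/y^2$ is nondecreasing, $y^2\le r^2\{1+\omega(y)/\delta\}$ for all $y\in[0,1]$. Hence $\mathbb E\|\widehat f_0-f_0^\circ\|_2^2\lesssim r^2$. Moreover, $\|f_0^\circ-m_0\|_2\le\eta\le\sqrt\delta\le r$. The triangle inequality over the two regimes completes the proof. ∎

## D Proof of Theorem 2

Constants in this section depend only on $c$. The idea is to let two candidates drift apart over time, while selective censoring makes both look calibrated on the risk sets.

### D.1 A family of laws

Let $J:=\lfloor\log_2N\rfloor$. A baseline covariate $Z$ is uniform on $\{1,\dots,J\}$. At each stage $k$, the covariates are a status, *ill* or *recovered*, and a fresh label $U_k$ that is uniform on $[0,1)$. Everyone starts ill.

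A fair coin chooses $A_0\in\{a_0,b_0\}$. The patient then follows the corresponding sequence and receives a fixed treatment afterward, so (B1) holds. Recovered patients, and all patients with $A_0=b_0$, are never censored and survive through $\tau$. We take $\mathcal F^{\bar b}=\{m^{\bar b}\}$.

For arm $\bar a$, choose $0<x_0\le\dots\le x_{\tau-1}\le1/4$ and $\lambda_k\in[0,1]$. In this section $g_k:=x_{k+1}/x_k$, and we require $g_0=1$ if $\tau\ge2$. For $s\in\{-1,1\}^J$ and $k<\tau$, define

$$f_k^s:=\tfrac12+s_Zx_k\ \text{ if ill},\qquad f_k^s:=1\ \text{ if recovered}.$$

These candidates form $\mathcal F^{\bar a}$. For $k\le\tau-2$, define $\beta_k$ and $q_k$ by

$$\beta_k:=\frac{x_{k+1}-x_k}{1/2+x_{k+1}},\qquad\frac{q_k}{1-q_k}:=\frac{p(1+\lambda_k)\beta_k}{2x_k}.$$

Let $B_k$ be a binary function of $U_k$ with mean $q_k$. If $s_Z=1$, an ill patient at stage $k\le\tau-2$ evolves as follows.

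- If $B_k=1$, the patient is retained with probability $c$, and then recovers with probability $1/2+x_k$ or dies otherwise.
- If $B_k=0$, the patient is retained, and then dies with probability $\beta_k$ or stays ill otherwise.

If $s_Z=-1$, recovery and death are interchanged. At stage $\tau-1$ there is no censoring, and an ill patient survives with probability $1/2+s_Zx_{\tau-1}$.

There is no censoring at stage $0$, because $q_0=0$. Every path is exposed to censoring at most once, so (B2) holds. Since $(1-\beta_k)(1/2+x_{k+1})=1/2+x_k$, the sequence $f^s$ has the martingale property for either value of $B_k$. Hence $m^{\bar a}=f^s$ and $\theta=s_Zx_0-1/2$. Generating all transitions from independent noise also gives the causal identification assumptions.

**Hiding the bits.** For an integer $Q$ and an array $V=(V_{k,j})$ with entries in $[0,1)$, set

$$B_k:=\mathbb 1\big\{\operatorname{frac}(QU_k+V_{k,\lfloor QU_k\rfloor})<q_k\big\}.\tag{5}$$

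This has mean $q_k$ for every $V$. Give $V$ independent uniform entries, and draw all labels in advance. Except with probability $\tau n^2/Q$, no two patients share the value $\lfloor QU_k\rfloor$ at any stage $k$. Given such labels, the bits are independent Bernoulli variables with means $q_k$.

Let $\bar P_s$ be the observed-data law in which the bits are unobserved and drawn independently of the labels. The law of the sample, averaged over $V$, is then within total variation $\tau n^2/Q$ of $\bar P_s^{\otimes n}$. Neither the candidates nor $\theta$ depend on $(Q,V)$, so $Q$ may be arbitrarily large.

**Distance between signs.** Under $\bar P_s$ with $s_Z=1$, an ill patient at stage $k\le\tau-2$ has four possible outcomes:

| Outcome | Probability |
|---|---|
| censored | $(1-c)q_k$ |
| still ill | $(1-q_k)(1-\beta_k)$ |
| recovered | $cq_k(1/2+x_k)$ |
| dead | $cq_k(1/2-x_k)+2cq_kx_k/(1+\lambda_k)$ |

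Changing the sign interchanges the last two rows. Their difference is at most $2cq_kx_k\lambda_k$, and their sum is at least $cq_k$. Put

$$\alpha_k:=\prod_{j<k}(1-q_j)(1-\beta_j),\qquad\mathcal E:=\sum_{k=0}^{\tau-2}\alpha_kq_kx_k^2\lambda_k^2+\alpha_{\tau-1}x_{\tau-1}^2.$$

Here $\alpha_k$ is the probability of being ill at stage $k$ in arm $\bar a$, with or without censoring. Apply $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$ at the stage where the patient leaves the ill state. If $s$ and $s'$ differ in one coordinate, this gives

$$H^2(\bar P_s,\bar P_{s'}):=\int\big(\sqrt{d\bar P_s}-\sqrt{d\bar P_{s'}}\big)^2\le8\mathcal E/J.\tag{6}$$

### D.2 Choice of parameters

**Lemma 3.** *For every $\varepsilon\in(0,1]$ and $t\in(0,1/4]$, the parameters can be chosen so that $x_0=t\varepsilon$ and $\mathcal E\le C_1^2t^2\omega(\varepsilon)$, where $C_1$ depends only on $c$.*

*Proof.* The constraint $x_{\tau-1}\le1/4$ holds whenever $\prod_kg_k\le1/\varepsilon$. Write $p_k:=p(1+\lambda_k)\le2p$. The definitions give

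$$\frac1{(1-q_k)(1-\beta_k)}=1+(g_k-1)\frac{p_k+2x_k}{1+2x_k}.$$

The right side is at least one, and it falls short of $1+p_k(g_k-1)$ by at most $4p(x_{k+1}-x_k)$. These differences sum to at most $p$. Therefore

$$\alpha_kx_k^2\le e^px_0^2\prod_{j<k}\zeta_j,\qquad\zeta_j:=\frac{g_j^2}{1+p_j(g_j-1)}.\tag{7}$$

Also $q_k\le2p(g_k-1)$, because $\beta_k\le2x_k(g_k-1)$. Below, $g_k=1$ and $\lambda_k=0$ unless specified.

**Case $c>1/2$.** The default choice gives $\mathcal E=x_0^2=t^2\omega(\varepsilon)$.

**Case $c<1/2$.** Take $g_k=g:=\min\{g_*,\varepsilon^{-1/\tau}\}$ for $1\le k\le\tau-2$. By (7),

$$\mathcal E\le e^pt^2\varepsilon^2\zeta(g)^{(\tau-2)_+}\le e^p\{4c(1-c)\}^{-2}t^2\omega(\varepsilon).$$

**Case $c=1/2$.** Let $\ell:=\min\{(\tau-2)_+,\lfloor\log^2(1/\varepsilon)/16\rfloor\}$. For $1\le k\le\ell$, put $i:=\ell+4-k$ and

$$\lambda_k=g_k-1:=\frac1{\sqrt i-1}\le\frac2{\sqrt i}\le1.$$

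Then $\sum_k\log g_k\le4\sqrt\ell\le\log(1/\varepsilon)$, as required. Moreover,

$$\frac1{\zeta_k}=1+\Big(\frac{\lambda_k}{1+\lambda_k}\Big)^2=\frac{i+1}i,\qquad\text{so}\qquad\prod_{j<k}\zeta_j=\frac{i+1}{\ell+4}.$$

The product over all stages is $4/(\ell+4)$. By (7) and $q_k\le4\lambda_k$,

$$\mathcal E\lesssim\frac{x_0^2}{\ell+4}\Big\{\sum_{i=4}^{\ell+3}(i+1)i^{-3/2}+4\Big\}\lesssim\frac{x_0^2}{\sqrt{\ell+4}}\lesssim t^2\omega(\varepsilon).\qquad∎$$

From now on take $\varepsilon:=r_{c,\tau}(\delta)$, so that $\mathcal E\le C_1^2t^2\delta$. At least one of $(\log N)/n$ and $\eta^2$ is at least $\delta/2$. We treat the two cases in turn.

### D.3 Sampling error

Suppose that $(\log N)/n\ge\delta/2$. Then $n\delta\le4J$. By (6), neighboring sign vectors satisfy

$$\mathrm{TV}(\bar P_s^{\otimes n},\bar P_{s'}^{\otimes n})\le\sqrt{8n\mathcal E/J}\le\sqrt{32}\,C_1t.$$

Fix $t$, depending only on $c$, so that this is at most $1/4$. For large $Q$, the corresponding sample laws averaged over $V$ are within total variation $1/2$.

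We now apply Assouad's argument, with $s$ uniform. On the cell $\{Z=j\}$, the integrated squared errors of any estimate under $s_j=1$ and under $s_j=-1$ sum to at least $2x_0^2/J$. This cell therefore contributes at least $(x_0^2/J)(1-1/2)$ to the Bayes mean-squared error. Summing over the cells gives

$$\sup_{\mathbb P\in\mathcal P}\mathcal R(\widehat\theta)^2\ge x_0^2/2=t^2\varepsilon^2/2.$$

### D.4 Approximation error

Suppose that $\eta^2\ge\delta/2$.

**First suppose that $\varepsilon\ge2C_1\sqrt\delta$.** Keep the candidates and modify the laws in two places. When $B_k=1$, replace the probability $1/2+x_k$ by $1/2+x_k/(1+\lambda_k)$. At the last stage, let ill patients survive with probability $1/2$. Recovery and death are now equally likely after averaging over the bit. Hence $\bar P_s$ no longer depends on $s$.

Under the modified regime law, $f_k^s-\mathbb E^{\bar a}[f_{k+1}^s\mid\bar H_k]=s_Z\xi_k$, where

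$$\xi_k:=\frac{x_k\lambda_k}{1+\lambda_k}\mathbb 1\{\text{ill at }k,\ B_k=1\}\quad(k\le\tau-2),\qquad\xi_{\tau-1}:=x_{\tau-1}\mathbb 1\{\text{ill at }\tau-1\}.$$

At most one $\xi_k$ is nonzero on any path, so $\xi:=\sum_k\xi_k$ satisfies $\mathbb E^{\bar a}\xi^2\le\mathcal E$. Furthermore, $|f_k^s-m_k^{\bar a}|\le\mathbb E^{\bar a}[\xi\mid\bar H_0,\dots,\bar H_k]$. Doob's $L_2$ inequality gives

$$\mathbb E^{\bar a}\max_k|f_k^s-m_k^{\bar a}|^2\le4\mathcal E\le8C_1^2t^2\eta^2.$$

Thus (B3) holds for a small fixed $t$.

The target is now $\theta=s_Z(x_0-\mathbb E^{\bar a}\xi)-1/2$, where $\mathbb E^{\bar a}\xi$ does not depend on $(s,Q,V)$. Also,

$$x_0-\mathbb E^{\bar a}\xi\ge t\varepsilon-C_1t\sqrt\delta\ge t\varepsilon/2.$$

The argument of App. D.3 gives a mean-squared error of at least $t^2\varepsilon^2/8$.

**Now suppose that $\varepsilon<2C_1\sqrt\delta$.** A lower bound of order $\sqrt\delta$ then suffices. Use no censoring, and let every patient in arm $\bar a$ stay ill until the last stage. There the patient survives with probability $1/2+(B_0-1/2)\sqrt\delta$, where $B_0$ is given by (5) with mean $1/2$.

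The single candidate that equals $1/2$ for living patients before $\tau$ satisfies (B3), since $\delta/4\le\eta^2$. The sample involves at most $n$ of the entries $V_{0,j}$. For labels in all other cells, $B_0$ remains a fair bit given the data. The Bayes mean-squared error is therefore at least $(1-n/Q)\delta/4$. Taking $Q\ge2n$ completes the proof of Theorem 2. ∎

## E Proof of Theorem 3

We may assume $\Lambda>0$. Let $\gamma_k:=\prod_{j=L}^kG_j/\widetilde G_j$, with $\gamma_k=1$ for $k<L$. For the weighted score, (1) holds with $\rho_k$ replaced by $\widetilde\rho_k:=\rho_{\min\{k,L-1\}}\gamma_k$. This sequence need not be monotone, so we split it using

$$\gamma_k^-:=1-\sum_{j=L}^k(\Delta\gamma_j)_-,\qquad\gamma_k^+:=\sum_{j=L}^k(\Delta\gamma_j)_+,\qquad\rho_k^\pm:=\rho_{\min\{k,L-1\}}\gamma_k^\pm.$$

Then $\widetilde\rho=\rho^-+\rho^+$.

Let $u$ and $d$ be the total increase and total decrease of $\log\gamma_k$, so that $u+d\le\Lambda<\log2$. The total decrease of $\gamma_k$ is at most $e^u(1-e^{-d})$. Moreover,

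$$(1-e^{-u-d})-e^u(1-e^{-d})=(e^u-1)\{e^{-u-d}(e^u+1)-1\}\ge0.$$

Hence $\gamma_k^-\ge e^{-\Lambda}>1/2$. The sequence $\rho^-$ therefore satisfies the conditions of Lemma 1 with $p=e^\Lambda<2$ and $K=2/(cc_\pi)$. For this $p$, the weights are $\phi_k=M_k$ and $\omega(x)=x^2$.

The sequence $\rho_k^+v_k$ is nonnegative and nondecreasing. With $\nu$ as in App. B.2,

$$\sum_{k=0}^\nu\rho_k^+v_k(D_k-D_{k+1})=\sum_{k=0}^\nu D_k\,\Delta(\rho^+v)_k-\rho_\nu^+v_\nu D_{\nu+1}\ge0.$$

Adding the two parts gives

$$\sum_k\widetilde\rho_kw_k(D_k-D_{k+1})\ge\kappa\{D_0^2+(w^*)^2\}.$$

The other estimates in App. C change only by constants. First, $\gamma_k^+\le\gamma_k\le2$, so the total increase of $\widetilde\rho_kw_k$ is at most $3w^*$. Second, the weights $1/\prod_{j=L}^k\widetilde G_j$ are nondecreasing and at most $e^\Lambda/c\le2/c$. By (3), the weighted score is thus at most $(8/c)\max_kI_kw_k$ in absolute value. The proof of Theorem 1 now applies with $\omega(x)=x^2$ and gives risk at most $C\sqrt\delta$.

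For sharpness, take $c=1/2$ and $\widetilde G_k\equiv1$ in the setting of Theorem 2. Every law in $\mathcal P$ then satisfies the condition with $\Lambda=\log2$. For $\tau\ge\log^2(1/\delta)$, the minimax risk is at least of order $\sqrt{\delta\log(e/\delta)}$, which is not $O(\sqrt\delta)$ as $\delta\to0$. ∎
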